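\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[noadjust]{cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE \bf Federated Learning with Reweighted Server Learning:\\ Near-Optimal Round Complexity for Mismatched Server Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A federated server often holds data of its own, drawn from a distribution that differs from that of the clients. Existing analyses turn these data into a fixed auxiliary loss, which under a fixed mismatch saves at most a constant factor in communication rounds. We show that the exponent improves if the server reweights its samples using the clients' replies. Let $K$ be the Kullback--Leibler divergence of the clients' pooled distribution from the server's. For smooth nonconvex losses, $O(K^{1/3}\eps^{-4/3})$ rounds suffice to reach gradient norm $\eps$, in place of $\eps^{-2}$. For smooth convex losses, $\tilde O(K^{1/3}\eps^{-1/3})$ rounds suffice to reach error $\eps$, in place of the accelerated rate $\eps^{-1/2}$. Both bounds are dimension-free, need no similarity among clients, and extend to server data that cover the clients' data only approximately. Both are optimal, up to logarithmic factors, among randomized first-order algorithms with local steps. We also bound the number of server samples at which the gain appears.
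\end{abstract}

\section{Introduction}

In Federated Learning (FL), a server trains one model on data that remain with many clients \cite{mcmahan}. The main cost is the number of communication rounds, and it is high when the clients' data are not independent and identically distributed (IID). Suppose that the losses are $L$-smooth, the initial optimality gap is $\Delta$, and the initial distance to a minimizer is $D$. With no further assumption, first-order methods need order $L\Delta/\eps^2$ rounds to reach gradient norm $\eps$ \cite{carmon,patel}, and order $\sqrt{LD^2/\eps}$ rounds to reach error $\eps$ on convex losses \cite{arjevani}. Local steps do not lower these numbers.

\underline{\bf Background:} Three lines of work seek improvements from additional structure.

$\bullet$ Correcting client drift: Control variates make local steps useful when the clients' Hessians are close to each other \cite{scaffold,tovmasyan}. The gain disappears when the clients are unrelated.

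$\bullet$ Learning at the server: Mai, La and Zhang \cite{mai} let the server take gradient steps on a small dataset after each aggregation, a method they call FL with Server Learning (FSL). Their experiments show large gains even with imbalanced or synthetic server data. Their analysis gives convergence for a mixture of the clients' loss $F$ and the server's loss $f_0$. For $F$ itself it leaves an error floor set by $\sup_x\|\nabla f_0(x)-\nabla F(x)\|$.

$\bullet$ Using the server's loss as a proxy: A linear correction of $f_0$ removes this floor \cite{dane,spag,kovalev,chayti,woodworth,gaucher}. If $\nabla F-\nabla f_0$ is $\delta_0$-Lipschitz, then $L$ can be replaced by $\delta_0$ in the two rates above \cite{chayti,kovalev}.

\underline{\bf Motivation:} The paper \cite{mai} ends with two questions: how the server's dataset should be chosen, and how the gain depends on its size and on its divergence from the clients' data. The proxy bounds suggest a discouraging answer. A constant divergence can make $\delta_0$ comparable to $L$, and then nothing is gained. But these bounds use only the average of the server's sample losses. The server holds the samples themselves, and each reply from the clients indicates which of them resemble the clients' data. We determine how much this information is worth.

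\underline{\bf Contributions:} We introduce \emph{Reweighted Server Learning} (RSL). Say that the server's data \emph{$(K,\delta)$-cover} the problem if some reweighting of them, at Kullback--Leibler (KL) divergence at most $K$, has Hessian dissimilarity at most $\delta$ from $F$. The server does not know this reweighting. Table~\ref{tab} lists the rates.

$\bullet$ RSL improves the dependence on $\eps$ from $\eps^{-2}$ to $\eps^{-4/3}$, and from $\eps^{-1/2}$ to $\eps^{-1/3}$ in the convex case, whenever the divergence is finite (Theorems~\ref{thm:nc} and~\ref{thm:cvx}). Each client reports one loss value and one gradient per round.

$\bullet$ For every $K$ and $\delta$, these rates are optimal up to logarithmic factors. The lower bounds allow randomization, local steps, and unlimited computation at the server. Methods that use only $f_0$ can need order $\eps^{-2}$ rounds even when the density ratio is at most $2$ (Theorem~\ref{thm:lb}).

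$\bullet$ On any dataset of $n_0$ samples, RSL competes with the best weighting of that dataset, at the price $K=\log n_0$. If the samples are IID and the density ratio is at most $e^K$, then $e^K$ samples give essentially no gain in the worst case, while $e^K\,\mathrm{poly}(L\Delta/\eps^2)$ samples give the full gain (Theorem~\ref{thm:size}).

\begin{table}[h]
\caption{Rounds needed, up to logarithmic factors. The last two rows are capped by the first.}
\label{tab}
\centering
\begin{tabular}{lll}
\toprule
Server data & Nonconvex & Convex\\
\midrule
None \cite{carmon,patel,arjevani} & $L\Delta/\eps^2$ & $\sqrt{LD^2/\eps}$\\
Fixed loss $f_0$ \cite{chayti,kovalev} & $\delta_0\Delta/\eps^2$ & $\sqrt{\delta_0D^2/\eps}$\\
$(K,\delta)$-cover (this paper) & $\delta\Delta/\eps^2+K^{1/3}(L\Delta/\eps^2)^{2/3}$ & $\sqrt{\delta D^2/\eps}+(KLD^2/\eps)^{1/3}$\\
\bottomrule
\end{tabular}
\end{table}

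Several ingredients come from elsewhere. Charging wrong predictions to a KL potential is the argument behind private multiplicative weights \cite{hardt}, which has been applied to convex minimization \cite{ullman} and to reweighting public data \cite{liu}. We apply it to \emph{changes} of losses and gradients over a tunable distance, and this produces the new exponents. Choosing sample weights by gradient matching is known in practice \cite{ren,gradmatch}. The closest optimization result we know is \cite{jiang}, which learns a Hessian approximation online and obtains a dimension-dependent improvement on the accelerated rate. Our lower bounds adapt the chains of \cite{nesterov,carmon}, their division among machines \cite{arjevani,ws16}, and the biased coins of \cite{agarwal}. The new difficulty is to hide a chain from a server that knows a nearby distribution completely.

Section~\ref{sec:prob} describes the model and RSL. Section~\ref{sec:conv} contains the upper bounds, Section~\ref{sec:lb} the lower bounds and the role of sample size, and Section~\ref{sec:concl} the remaining questions. Proofs are collected in Appendix~\ref{sec:proofs}.

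\textbf{Notation}: Norms are Euclidean, logarithms are natural, and $[n]=\{1,\dots,n\}$. The letters $c$ and $C$ stand for positive absolute constants. We write $R_f(y,x)=f(y)-f(x)-\ip{\nabla f(x)}{y-x}$, and $R_z$ when $f$ is the loss of sample $z$.

\section{Problem Formulation and Our Approach}\label{sec:prob}

\subsection{Problem Formulation}

Let $\ell(x,z)$ be the loss of model $x\in\R^d$ on sample $z$. For a distribution $W$, put $f_W(x)=\E_{z\sim W}\,\ell(x,z)$. Client $i\in[N]$ has a distribution $P_i$, for example the empirical distribution of its dataset, and the loss $f_i=f_{P_i}$. The objective is
\[
F=\frac1N\sum_{i\in[N]}f_i=f_P,\qquad P=\frac1N\sum_{i\in[N]}P_i .
\]
No relation among the $P_i$ is assumed. The server has a distribution $Q$, and $f_0=f_Q$. It can compute expectations under $Q$, as it can when $Q$ is uniform on its dataset. In Section~\ref{sec:size} it will have only a sample from $Q$.

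We consider two tasks, each with a natural scale.

$\bullet$ Nonconvex: given $F(0)-\inf F\le\Delta$, find $x$ with $\|\nabla F(x)\|\le\eps$. Put $\Lambda=L\Delta/\eps^2$.

$\bullet$ Convex: given that every $\ell(\cdot,z)$ is convex and that $F$ has a minimizer $x^*$ with $\|x^*\|\le D$, find $x$ with $F(x)-F(x^*)\le\eps$. Put $\Gamma=LD^2/\eps$.

A \emph{federated first-order algorithm} proceeds in $T$ rounds. In each round the server sends arbitrary messages. Each client then makes adaptive queries to its oracle $x\mapsto(f_i(x),\nabla f_i(x))$ and returns an arbitrary message. A client makes at most $M$ queries in total. All parties may know $\ell$ and $Q$, share random bits, and compute without limit. The server produces the output. Our lower bounds cover this whole class. RSL uses much less: in each round, all clients are queried at one common point.

\subsection{RSL Algorithm}

The server keeps a positive weight function $w$ on samples. Let $Q_w$ be the distribution with $dQ_w/dQ=w/\E_Qw$. In Algorithm~\ref{alg:nc}, the server takes up to $J$ corrected gradient steps on its weighted data and proposes the end point $y$. The proposal is accepted if the clients confirm enough progress. Otherwise the server gives each sample the score
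\begin{equation}\label{eq:score}
\sigma(z)=
\begin{cases}
\big\langle g_y/\|g_y\|,\ g_x+\nabla\ell(y,z)-\nabla\ell(x,z)\big\rangle-5\eps/8 & \text{if the round stalled},\\[2pt]
\big(\ip{g_x}{y-x}+R_z(y,x)\big)/r+3\eps/16 & \text{otherwise},
\end{cases}
\end{equation}
and moves weight toward high scores. A sample scores highly if it would have predicted the failure.

\begin{algorithm}[h]
\caption{RSL for nonconvex losses}\label{alg:nc}
\DontPrintSemicolon
$r=J\eps/(2L)$, $x=0$, $w\equiv1$; obtain $g_x=\nabla F(x)$ from the clients\;
\While{true}{
  $y=x$\;
  \For{$k=1,\dots,J$}{
    $u=g_x+\E_{Q_w}[\nabla\ell(y,z)-\nabla\ell(x,z)]$\;
    \lIf{$\|u\|\le\eps/2$}{call the round \emph{stalled} and leave the for loop}
    $y\leftarrow y-\frac{\eps}{2L}\,u/\|u\|$\;
  }
  broadcast $y$; obtain $g_y=\nabla F(y)$ and $h=F(y)-F(x)$\;
  \lIf{$\|g_y\|\le3\eps/4$}{\Return $y$}
  \lElseIf{$h\le-\eps r/8$}{$(x,g_x)\leftarrow(y,g_y)$}
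  \lElse{$w\leftarrow w\exp\big(\sigma/(4J^2\eps)\big)$}
}
\end{algorithm}

For convex losses, Algorithm~\ref{alg:cvx} places the same accept-or-reweight rule inside the accelerated proximal scheme of Monteiro and Svaiter \cite{ms}. The server's subproblem is smooth and strongly convex and needs no communication.

\begin{algorithm}[h]
\caption{RSL for convex losses}\label{alg:cvx}
\DontPrintSemicolon
$\lambda=\eps I^2/(2D^2)$, $x=v=0$, $A=0$, $w\equiv1$\;
\For{$k=1,\dots,I$}{
  let $a>0$ solve $\lambda a^2=A+a$; put $\bar x=(Ax+av)/(A+a)$ and $\Psi=F+\frac\lambda2\|\cdot-\bar x\|^2$\;
  $x\leftarrow\bar x$; broadcast $x$; obtain $F(x)$ and $\nabla F(x)$\;
  \While{$\|\nabla\Psi(x)\|>\lambda\|x-\bar x\|$}{
    $y=\arg\min_{y'}\big\{\ip{\nabla F(x)}{y'}+\E_{Q_w}R_z(y',x)+\frac\lambda2\|y'-\bar x\|^2\big\}$\;
    broadcast $y$; obtain $F(y)$ and $\nabla F(y)$; put $g=\nabla\Psi(y)$ and $\tau=\sqrt{\lambda R_\Psi(x,y)/8}$\;
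    \lIf{$\|g\|\le\tau$}{$x\leftarrow y$}
    \lElse{$w(z)\leftarrow w(z)\big(1+\frac{\lambda}{64L\tau}\ip{g/\|g\|}{\nabla\ell(y,z)-\nabla\ell(x,z)}\big)$}
  }
  $v\leftarrow v-a\nabla F(x)$; $A\leftarrow A+a$\;
}
\Return $x$
\end{algorithm}

\section{Convergence Results}\label{sec:conv}

\subsection{Failed Rounds as Information About the Clients}

We begin with an informal account. Over $J$ steps of length about $\eps/L$, each sample gradient changes by at most about $J\eps$. If the server predicts the average change to within $\eps$, one round does the work of $J$ gradient steps, and this can happen about $\Lambda/J$ times. If it does not, the server has found a bounded statistic whose means under $P$ and $Q_w$ differ by about $1/J$. Tilting along this statistic lowers $\KL(P\|Q_w)$ by about $1/J^2$, which can happen about $KJ^2$ times. The sum $\Lambda/J+KJ^2$ has minimum of order $K^{1/3}\Lambda^{2/3}$.

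\subsection{Convergence Analysis}

Two assumptions are used. The first is in force throughout the paper.

\begin{assumption}\label{as:smooth}
For every $z$, the gradient $\nabla\ell(\cdot,z)$ is $L$-Lipschitz.
\end{assumption}

So that all expectations exist, we take $\ell$ to be measurable in $z$, with $\ell(0,\cdot)$ and $\nabla\ell(0,\cdot)$ bounded. These bounds play no other role. Let $\delta(W)$ denote the Lipschitz constant of $\nabla F-\nabla f_W$.

\begin{assumption}[$(K,\delta)$-cover]\label{as:cover}
There is a distribution $W$ with $\KL(W\|Q)\le K$ and $\delta(W)\le\delta$.
\end{assumption}

The choice $W=Q$ gives $(0,\delta_0)$, the assumption of the proxy literature. The choice $W=P$ gives $(\KL(P\|Q),0)$. Other choices handle differing supports, since $\delta(W)\le2L\,\mathrm{TV}(P,W)$. For example, suppose that the server's data are balanced over $k$ classes with the correct class-conditional distributions, and that the missing classes have mass $\theta$ under $P$. Conditioning $P$ on the $k$ classes gives $(\log k,\,2L\theta)$.

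\begin{theorem}\label{thm:nc}
Let Assumptions~\ref{as:smooth} and~\ref{as:cover} hold, and let $J\ge1$ be an integer with $50\,\delta J\le L$. Then Algorithm~\ref{alg:nc} returns $y$ with $\|\nabla F(y)\|\le\eps$ within
\begin{equation}\label{eq:nc}
2+20\Lambda/J+128KJ^2
\end{equation}
rounds. This remains true if the reported gradients and the expectation defining $u$ carry errors of norm at most $\eps/100$, and $h$ carries an error of at most $\eps r/100$.
\end{theorem}
\begin{IEEEproof}Given in Appendix~\ref{app:nc}.\end{IEEEproof}

A geometric search over $J$ removes the need to know $K$ and $\delta$.

\begin{corollary}\label{cor}
Given only $L$, $\Delta$ and $\eps$, restarts of Algorithm~\ref{alg:nc}, followed if necessary by gradient descent, solve the nonconvex task in
\[
T=O\Big(1+\min\Big\{\Lambda,\ \inf_W\Big[\frac{\delta(W)\Delta}{\eps^2}+\KL(W\|Q)^{1/3}\Lambda^{2/3}\Big]\Big\}\Big)
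\]
rounds.
\end{corollary}

Three comments are in order. First, the guarantee concerns $F$ itself and has no error floor. A run with the tuned $J$ takes $O(\Lambda)$ server steps in total, as many as centralized gradient descent.

Second, let $Q$ be uniform on any $n_0$ samples. Every weighting $W$ of them has $\KL(W\|Q)\le\log n_0$. Hence $T=O(1+\delta^*\Delta/\eps^2+(\log n_0)^{1/3}\Lambda^{2/3})$, where $\delta^*$ is the smallest dissimilarity over all weighted subsets. This addresses the choice of dataset. The server may pool all its sources, and irrelevant or mislabeled samples affect the bound only through $\log n_0$.

Third, the tolerance in Theorem~\ref{thm:nc} permits client sampling. Suppose, as in \cite{mai}, that $\frac1N\sum_i\|\nabla f_i-\nabla F\|^2\le G^2$ everywhere. A random client then gives unbiased estimates of $\nabla F(y)$ and $F(y)-F(x)$ with variances at most $G^2$ and $G^2r^2$. With a median of means, $O((1+G^2/\eps^2)\log T)$ sampled clients per round meet the tolerance in all rounds with probability $0.9$.

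For convex losses, the second moment of a gradient change is controlled by the curvature of $F$ along the step. Each failure is then more informative.

\begin{theorem}\label{thm:cvx}
Let Assumptions~\ref{as:smooth} and~\ref{as:cover} hold in the convex task, and let $I\ge4\sqrt{\delta D^2/\eps}$ be a positive integer. Then Algorithm~\ref{alg:cvx} returns $x$ with $F(x)-F(x^*)\le\eps$ within
\[
I\big(1+\lceil\log_3(2+4\Gamma)\rceil\big)+512K\Gamma/I^2
\]
rounds. Restarts with $I=1,2,4,\dots$ need no knowledge of $(K,\delta)$ and give
\[
T=O\Big(\big(1+\sqrt{\delta D^2/\eps}+(K\Gamma)^{1/3}\big)\log(2+\Gamma)\Big).
\]
\end{theorem}
\begin{IEEEproof}Given in Appendix~\ref{app:cvx}.\end{IEEEproof}

With $\delta=0$, the error after $T$ rounds is $\tilde O(KLD^2/T^3)$, against $O(LD^2/T^2)$ for accelerated gradient descent. If $F$ is $\mu$-strongly convex, a run with $\eps=\mu D^2/8$ halves the distance bound $D$. Each halving therefore costs $\tilde O(1+\sqrt{\delta/\mu}+(KL/\mu)^{1/3})$ rounds.

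\section{Lower Bounds and Server Data Size}\label{sec:lb}

\subsection{Optimality of the Rates}

We say that a class of instances \emph{requires} $T_0$ rounds if, in some dimension $d$, every federated first-order algorithm that succeeds on each instance with probability at least $1/2$ has $T\ge T_0-2$.

\begin{theorem}\label{thm:lb}
Let $N\ge2$, $M\ge1$, $K\ge0$, $0\le\delta\le L$ and $\Lambda,\Gamma\ge2$.
\begin{itemize}
\item[(a)] Under Assumptions~\ref{as:smooth} and~\ref{as:cover}, the nonconvex task requires
\[
c\min\Big\{\Lambda,\ \frac{\delta\Delta}{\eps^2}+\Big(\frac{K}{\log(NM\Lambda)}\Big)^{1/3}\Lambda^{2/3}\Big\}
\]
rounds. If $\delta=0$ and $K\ge1$, this holds even under the stronger condition $dP/dQ\le e^K$.
\item[(b)] Under the same two assumptions, the convex task requires
\[
c\min\Big\{\sqrt\Gamma,\ \sqrt{\frac{\delta D^2}{\eps}}+\Big(\frac{K\Gamma}{\log(NM\Gamma)}\Big)^{1/3}\Big\}
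\]
rounds.
\item[(c)] For algorithms that use $Q$ only through the function $f_0$, the nonconvex task with $dP/dQ\le2$ requires $c\Lambda$ rounds.
\end{itemize}
\end{theorem}
\begin{IEEEproof}Given in Appendices~\ref{app:lbnc} and~\ref{app:lbcvx}.\end{IEEEproof}

Parts (a) and (b) establish the last row of Table~\ref{tab}. They also show that local steps can save at most a factor of order $\log^{1/3}M$. By the second sentence of (a), for $K\ge1$ a bound on any R\'enyi divergence of order at least one leads to the same nonconvex rate. Part (c) separates RSL from FSL and the proxy methods, run with the oracle of $f_0$. On one class of instances they need order $\Lambda$ rounds, while RSL needs $O(\Lambda^{2/3})$.

\subsection{Server Data Size}\label{sec:size}

Now let the server know only $n_0$ IID samples from $Q$.

\begin{theorem}\label{thm:size}
Let $\Lambda\ge2$, $K\ge1$ and $n_0\ge1$. Consider the nonconvex task with $dP/dQ\le B=e^K$, where $K$ is known.
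\begin{itemize}
\item[(a)] A sampled version of Algorithm~\ref{alg:nc}, or gradient descent when $n_0$ is too small or $K$ too large, succeeds with probability at least $0.9$ in
\[
T=O\big(\min\{\Lambda,\ K^{1/3}\Lambda^{2/3}+B\Lambda^2\log\Lambda/n_0\}\big)
\]
rounds.
\item[(b)] For $N\ge2$, the task requires
\[
\frac{c}{\sqrt{\log(NM\Lambda)}}\min\big\{\Lambda,\ K^{1/3}\Lambda^{2/3}+\Lambda\sqrt{B/n_0}\big\}
\]
rounds.
\end{itemize}
\end{theorem}
\begin{IEEEproof}Given in Appendix~\ref{app:size}.\end{IEEEproof}

The sample size enters through $n_0e^{-K}$, as it does in importance sampling \cite{chatterjee}. Up to logarithmic factors, the server's data are useless when $n_0\le e^K$, and as good as full knowledge of $Q$ when $n_0\ge e^K\Lambda^{4/3}$. Neither threshold depends on $d$. Between them, the two bounds do not match in general.

\section{Conclusions}\label{sec:concl}

Mismatched server data can change the rate of federated learning, provided that the server adapts the weights of its samples. We determined the resulting round complexity, up to logarithmic factors, for smooth nonconvex and smooth convex losses. The exact dependence on $n_0$ in the intermediate range of Theorem~\ref{thm:size} remains open. So does the optimal rate when the clients' replies have noise much larger than $\eps$. Our results are worst-case guarantees, and we have not evaluated RSL experimentally.

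\appendices
\section{Proofs}\label{sec:proofs}

We rely on three standard facts and two lemmas.
\begin{itemize}
\item[(F1)] If $\nabla f$ is $L$-Lipschitz, then $|R_f(y,x)|\le\frac L2\|y-x\|^2$. If $f$ is also convex, then $\|\nabla f(y)-\nabla f(x)\|^2\le2LR_f(x,y)$ \cite{nesterov}.
\item[(F2)] If $X$ takes values in an interval of length $a$, then $\log\E e^{X}\le\E X+a^2/8$ (Hoeffding's lemma).
\item[(F3)] If $(X_k)_{k\le n}$ is a martingale in $\R^d$ with $X_0=0$ and increments of norm at most $a$, then $\Pr(\max_k\|X_k\|\ge s)\le2\exp(-s^2/(2na^2))$ \cite[Theorem~3.5]{pinelis}.
\end{itemize}

The first lemma measures what the server has learned. For $W$ as in Assumption~\ref{as:cover}, let $p=dW/dQ$ and
\[
\Phi(w)=\E_Q\big[p\log(p/w)-p+w\big].
\]
The integrand is nonnegative, so $\Phi\ge0$. Also $\Phi(1)=\KL(W\|Q)\le K$.

\begin{lemma}\label{lem:pot}
Let $p\le B$ with $B\in[1,\infty]$, and let $\log w$ and $\gamma$ be bounded functions of $z$.
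\begin{itemize}
\item[(a)] If $\E_{Q_w}e^\gamma\le1$, then $\Phi(\min\{B,we^\gamma\})\le\Phi(w)-\E_W\gamma$.
\item[(b)] If $\E_Qw\le1/2$, then $\Phi(\min\{B,2w\})\le\Phi(w)-1/6$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The map $s\mapsto s-p\log s$ is nondecreasing for $s\ge p$, so truncation at $B$ does not increase $\Phi$. Moreover,
$\Phi(we^\gamma)-\Phi(w)=-\E_W\gamma+(\E_Qw)(\E_{Q_w}e^\gamma-1)$.
This gives (a). For (b), take $\gamma=\log2$ and note that $\log2-1/2>1/6$.
\end{IEEEproof}

The second lemma underlies all lower bounds. Divide the clients into an even and an odd class, of sizes $N_0,N_1\ge N/3$. The instance will depend on labels $v_1,\dots,v_n$, which are independent and uniform on a finite set $\cU$. A \emph{list} is a subset of $\cU$ with at most $q$ elements.

\begin{lemma}\label{lem:chain}
Suppose that the algorithm's initial knowledge is independent of the labels, and that the following hold.
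\begin{itemize}
\item[(i)] For each client $i$ and each $j\in\{0,\dots,n-1\}$ of its parity, the labels $v_1,\dots,v_j$ determine a function $f_i^{(j)}$ and lists $\cL_k(x)$, for $k>j$ and $x\in\R^d$. The functions $f_i$ and $f_i^{(j)}$ have the same value and gradient at $x$ unless $v_k\in\cL_k(x)$ for some $k>j$.
\item[(ii)] Each $x$ has a list $\cL(x)$, not depending on the labels, such that $x$ solves the task only if $v_n\in\cL(x)$.
\end{itemize}
Then an algorithm with $T<n$ rounds succeeds with probability at most $2NMnq/|\cU|$.
\end{lemma}
\begin{IEEEproof}
Consider an \emph{ideal run} with the same random bits. In round $t$, it answers the queries of client $i$ using $f_i^{(j)}$, where $j\in\{t-1,t\}$ has the client's parity. By induction, everything computed in rounds $1,\dots,t$ depends on the labels only through $v_1,\dots,v_t$. The queries of client $i$ in round $t$ depend on them only through $v_1,\dots,v_j$. So for each such query $x$ and each $k>j$, the event $v_k\in\cL_k(x)$ has probability at most $q/|\cU|$. The ideal output $\hat x$ is independent of $v_n$, so the same bound holds for the event $v_n\in\cL(\hat x)$.

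There are at most $NMn+1\le2NMn$ of these events. If none occurs, the real run coincides with the ideal run by (i), and it fails by (ii).
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:nc} and Corollary~\ref{cor}}\label{app:nc}

Put $\nu=1/100$. The condition on $J$ says that $\delta r\le\nu\eps$. Every proposal satisfies $\|y-x\|\le r$. A returned point has $\|\nabla F(y)\|\le(3/4+\nu)\eps\le\eps$. An accepted proposal lowers $F$ by at least $(1/8-\nu)\eps r\ge J\eps^2/(20L)$, so at most $20\Lambda/J$ proposals are accepted.

We claim that in every round that ends in reweighting,
\begin{equation}\label{eq:sep}
\E_{Q_w}\sigma\le-\eps/32\qquad\text{and}\qquad\E_W\sigma\ge\eps/32 .
\end{equation}
Let $\varphi(y')=\ip{g_x}{y'-x}+\E_{Q_w}R_z(y',x)$ be the server's model. It has $L$-Lipschitz gradient and $\varphi(x)=0$. Each vector $u$ is within $\nu\eps$ of $\nabla\varphi$ at the current point.

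\emph{The round stalled.} Then $\|\nabla\varphi(y)\|\le(1/2+\nu)\eps$, so $\E_{Q_w}\sigma\le(1/2+\nu-5/8)\eps\le-\eps/32$. The vector $g_x+\nabla f_W(y)-\nabla f_W(x)$ is within $\nu\eps+\delta r$ of $\nabla F(y)$, and hence within $3\nu\eps$ of $g_y$. Since $\|g_y\|>3\eps/4$, we get $\E_W\sigma\ge(3/4-3\nu-5/8)\eps\ge\eps/32$.

\emph{The round did not stall.} By (F1), each of the $J$ steps lowered $\varphi$ by at least
\[
\frac{\eps}{2L}\Big(\frac\eps2-\nu\eps\Big)-\frac L2\Big(\frac{\eps}{2L}\Big)^2=\frac{\eps^2}{2L}\Big(\frac14-\nu\Big).
\]
Thus $\varphi(y)\le-(1/4-\nu)\eps r$, and $\E_{Q_w}\sigma\le(\nu-1/16)\eps\le-\eps/32$. Applying (F1) to $F-f_W$ and using $h>-\eps r/8$,
\[
\ip{g_x}{y-x}+\E_WR_z(y,x)\ge F(y)-F(x)-\nu\eps r-\frac{\delta r^2}2\ge-\Big(\frac18+\frac{5\nu}2\Big)\eps r .
\]
So $\E_W\sigma\ge(1/16-5\nu/2)\eps\ge\eps/32$. This proves \eqref{eq:sep}.

In both cases $\sigma$ takes values in an interval of length $2Lr=J\eps$. For $\gamma=\sigma/(4J^2\eps)$, (F2) and \eqref{eq:sep} give
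\[
\log\E_{Q_w}e^\gamma\le-\frac1{128J^2}+\frac18\Big(\frac1{4J}\Big)^2=0,\qquad\E_W\gamma\ge\frac1{128J^2}.
\]
By Lemma~\ref{lem:pot}(a) with $B=\infty$, each reweighting lowers $\Phi$ by at least $1/(128J^2)$. There are therefore at most $128KJ^2$ of them. Adding the first and last rounds gives \eqref{eq:nc}.

For the corollary, try the powers of two $J\in[1,\Lambda]$ in decreasing order. Start each run afresh and allow it $150\Lambda/J$ rounds. If no run returns a point, use gradient descent with step $1/L$, which needs at most $2\Lambda+1$ rounds. Any returned point is correct, and the total is always $O(1+\Lambda)$.

Fix any $W$, with $K=\KL(W\|Q)$ and $\delta=\delta(W)$, and let $J^*=\min\{\Lambda,\,L/(50\delta),\,(\Lambda/K)^{1/3}\}$. If $J^*\ge1$, one of the runs has $J^*/2<J\le J^*$. For this run $KJ^2\le\Lambda/J$, so \eqref{eq:nc} is within its budget. The total is then at most $600\Lambda/J^*$. If $J^*<1$, the total is $O(1+\Lambda)=O(\Lambda/J^*)$. Finally, $\Lambda/J^*=\max\{1,\,50\delta\Delta/\eps^2,\,K^{1/3}\Lambda^{2/3}\}$. \hfill$\IEEEQED$

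\subsection{Proof of Theorem~\ref{thm:cvx}}\label{app:cvx}

\emph{Accuracy.} We recall the argument of \cite{ms}. Let $(x,v,A)$ and $(x',v',A')$ be the variables before and after an outer iteration. Put $\mathcal E=A(F(x)-F(x^*))+\frac12\|v-x^*\|^2$, and define $\mathcal E'$ likewise. With $s=\nabla F(x')$, convexity and $\lambda a^2=A'$ give
\begin{align*}
\mathcal E'-\mathcal E&\le\ip{s}{A'x'-Ax-ax^*}-a\ip{s}{v-x^*}+\frac{a^2}2\|s\|^2\\
&=A'\Big(\ip{s}{x'-\bar x}+\frac{\|s\|^2}{2\lambda}\Big)
=\frac{A'}{2\lambda}\Big(\|\nabla\Psi(x')\|^2-\lambda^2\|x'-\bar x\|^2\Big)\le0 .
\end{align*}
Also $\sqrt{A'}-\sqrt A\ge a/(2\sqrt{A'})=1/(2\sqrt\lambda)$. After $I$ iterations $A\ge I^2/(4\lambda)$, so the error is at most $2\lambda D^2/I^2=\eps$. This step does not use Assumption~\ref{as:cover}.

\emph{Accepted proposals.} Inside the while loop $\nabla\Psi(x)\ne0$, so $y\ne x$. Put $V=R_\Psi(x,y)=R_F(x,y)+\frac\lambda2\|x-y\|^2$. Then
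\begin{equation}\label{eq:V}
V=8\tau^2/\lambda>0,\qquad\|x-y\|\le\sqrt{2V/\lambda}=4\tau/\lambda .
\end{equation}
Let $\hat x$ minimize $\Psi$. If $\|g\|\le\tau$, then
\[
\Psi(x)-\Psi(y)=V+\ip{g}{x-y}\ge\frac V2,\qquad\Psi(y)-\Psi(\hat x)\le\frac{\|g\|^2}{2\lambda}\le\frac V{16}.
\]
So each acceptance divides $\Psi(x)-\Psi(\hat x)$ by at least $9$. Let $\varrho=\|\bar x-\hat x\|$. After $j$ acceptances, (F1) gives $\|\nabla\Psi(x)\|\le3^{-j}(L+\lambda)\varrho$. Once this is at most $\lambda\varrho/2$, strong convexity gives $\|x-\hat x\|\le\varrho/2$. Then $\|x-\bar x\|\ge\varrho/2$ and the loop ends. Since $L/\lambda=2\Gamma/I^2$, an outer iteration has at most $j_0=\lceil\log_3(2+4\Gamma)\rceil$ acceptances.

\emph{Rejected proposals.} The optimality condition for $y$ reads
\[
g=\nabla F(y)-\nabla F(x)-\E_{Q_w}[\nabla\ell(y,z)-\nabla\ell(x,z)].
\]
Let $\psi(z)=\ip{g/\|g\|}{\nabla\ell(y,z)-\nabla\ell(x,z)}$ and $\eta=\lambda/(64L\tau)$. By \eqref{eq:V}, $|\eta\psi|\le1/16$. The condition on $I$ says that $\lambda\ge8\delta$. As $\|g\|>\tau$,
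\[
\E_W\psi-\E_{Q_w}\psi\ge\|g\|-\delta\|x-y\|\ge\tau/2 .
\]
Applying (F1) to each sample loss and then to $F-f_W$,
\[
\E_W\psi^2\le2L\,\E_WR_z(x,y)\le2L\Big(R_F(x,y)+\frac\delta2\|x-y\|^2\Big)\le2LV=\frac{16L\tau^2}{\lambda}.
\]
Rescaling $w$ does not affect the algorithm. We may therefore analyze the update $w\leftarrow we^\gamma$ with $e^\gamma=(1+\eta\psi)/(1+\eta\E_{Q_w}\psi)$, for which $\E_{Q_w}e^\gamma=1$. Since $s-s^2\le\log(1+s)\le s$ for $|s|\le1/2$,
\[
\E_W\gamma\ge\eta(\E_W\psi-\E_{Q_w}\psi)-\eta^2\E_W\psi^2\ge\frac{\lambda}{128L}-\frac{\lambda}{256L}=\frac{\lambda}{256L}.
\]
By Lemma~\ref{lem:pot}(a), the whole run has at most $256KL/\lambda=512K\Gamma/I^2$ rejections. Each outer iteration spends one more round at $\bar x$, and the first bound follows.

For the second bound, allow the run with parameter $I$ a budget of $(513+j_0)I$ rounds. Every completed run is correct. A run completes once $I\ge\max\{4\sqrt{\delta D^2/\eps},(K\Gamma)^{1/3}\}$, and the budgets form a geometric series. \hfill$\IEEEQED$

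\subsection{Proof of Theorem~\ref{thm:lb}(a) and (c)}\label{app:lbnc}

Each sample will contain every possible link of a chain, with random signs. The signs are fair under $Q$, and slightly biased along one hidden chain under $P$. Throughout, the chain length satisfies $2\le n\le\Lambda$. If a choice below gives $n<2$, the corresponding claim is trivial.

\emph{The losses.} Let $m=\lceil16\log(20NM\Lambda)\rceil$. Let $\cU\subset\{\pm m^{-1/2}\}^m$ be a maximal set with pairwise inner products at most $1/2$. By Hoeffding's inequality, each vector excludes at most a fraction $e^{-m/8}$ of the cube. Hence
\begin{equation}\label{eq:U}
|\cU|\ge e^{m/8}\ge(20NM\Lambda)^2 .
\end{equation}
Write $x=(x_1,\dots,x_n)$ with $x_k\in\R^m$, and let $\rho(y)=y/\sqrt{1+\|y\|^2}$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0.9]$ and $1$ on $[0.95,\infty)$. For $k\ge2$ and $u\in\cU$, define the gate $\chi_{k,u}(x)=\chi(\ip{u}{\rho(x_{k-1})})$. For $k=1$ there is a single gate $\chi_{1,v_0}\equiv1$, where $v_0$ is a dummy label.

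A sample $z$ assigns to each gate a sign $\alpha_{k,u}\in\{\pm1\}$ and a vector $\zeta_{k,u}\in\{\pm m^{-1/2}\}^m$. For a parameter $\beta\in(0,1/3]$, let
\[
\bar\ell(x,z)=\frac{\beta}{400}\|x\|^2-\sum_{k,u}\chi_{k,u}(x)\big(\alpha_{k,u}+\ip{\zeta_{k,u}}{\rho(x_k)}\big).
\]
The set $\cL_k(x)=\{u\in\cU:\ip{u}{\rho(x_k)}\ge0.9\}$ has at most one element, because distinct $u,u'\in\cU$ satisfy $\|u+u'\|\le\sqrt3<1.8$. So near any $x$, at most one gate is nonzero for each $k$. For unit $u$, the function $\ip{u}{\rho(\cdot)}$ and its first two derivatives are bounded by absolute constants. The Hessian of $\bar\ell$ is thus block tridiagonal with bounded blocks, and $\nabla\bar\ell$ is $L_0$-Lipschitz for an absolute constant $L_0$.

\emph{The distributions.} Let $Q_0$ be uniform on all samples. Draw $v_1,\dots,v_n$ from $\cU$. The \emph{signs of link $k$} are the $m+1$ variables $\alpha_{k,v_{k-1}}$ and $m\,(\zeta_{k,v_{k-1}})_j(v_k)_j$, $j\in[m]$. Under $Q_0$ they are independent fair signs.

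For each parity $\pi\in\{0,1\}$, partition the signs of the links $k\equiv\pi\pmod2$ into groups, as specified later. Let $S_I$ be the sum of the signs in group $I$. Give each client of parity $\pi$ the distribution with density
\begin{equation}\label{eq:density}
\prod_I\big(1+\theta_I\sgn S_I\big)
\end{equation}
with respect to $Q_0$. By symmetry, each sign in $I$ then has mean $\theta_I\E_{Q_0}|S_I|/|I|$, and all other signs remain fair. Choose $\theta_I$ so that this mean is $\beta N/N_\pi\le3\beta$. H\"older's inequality and $\E S_I^4\le3|I|^2$ give $\E_{Q_0}|S_I|\ge\sqrt{|I|/3}$. Therefore
\begin{equation}\label{eq:theta}
\theta_I\le6\beta\sqrt{|I|},\qquad\text{and}\qquad\theta_I\le3\beta\ \text{ if }|I|=1 .
\end{equation}
The construction is valid whenever all $\theta_I\le1$. Put $a_k=\ip{v_k}{\rho(x_k)}$ and $a_0=1$. Then
\[
f_i(x)=\frac{\beta}{400}\|x\|^2-\frac{\beta N}{N_\pi}\sum_{k\equiv\pi}\chi(a_{k-1})(1+a_k),\qquad
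F(x)=\frac{\beta}{400}\|x\|^2-\beta\sum_{k=1}^n\chi(a_{k-1})(1+a_k).
\]
In particular, $F(0)-\inf F\le2\beta n$.

\emph{The gradient is large unless $a_n\ge0.95$.} Suppose that $a_n<0.95$, and let $k$ be the first index with $a_k<0.95$. Write $y=x_k$, $v=v_k$ and $s=\sqrt{1+\|y\|^2}$. Since $\chi(a_{k-1})=1$,
\begin{equation}\label{eq:grad}
\frac1\beta\nabla_{x_k}F=\frac{y}{200}-b\Big(\frac vs-\frac{\ip vy\,y}{s^3}\Big).
\end{equation}
Here $b=1+\chi'(a_k)(1+a_{k+1})$ if $k<n$, and $b=1$ if $k=n$. In both cases $1\le b\le1+2\sup\chi'$.

If the right side of \eqref{eq:grad} vanishes, then $y=\xi v$ for a scalar $\xi$ with $\xi s^3=200b\ge200$. But $0<\xi/s\le0.95$ implies $\xi s^3\le s^4\le(1-0.95^2)^{-2}<106$. So the right side has no zero with $\ip{v}{\rho(y)}\le0.95$. Its norm is a continuous function of $(\ip vy,\|y\|,b)$ that does not depend on $m$ and tends to infinity with $\|y\|$. By compactness, $\|\nabla F(x)\|\ge c_0\beta$ for an absolute constant $c_0\in(0,1]$.

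\emph{Scaling.} Let $\ell(x,z)=(L\varrho^2/L_0)\,\bar\ell(x/\varrho,z)$ with $\varrho=2\eps L_0/(Lc_0\beta)$, where we take $L_0\ge1$. Assumption~\ref{as:smooth} holds, and the gradient bound becomes $2\eps$. The initial gap is at most $8L_0\eps^2n/(Lc_0^2\beta)$. This is at most $\Delta$ provided that
\begin{equation}\label{eq:n}
n\le c_1\beta\Lambda,\qquad c_1=c_0^2/(8L_0).
\end{equation}
Obtain $f_i^{(j)}$ by deleting the links $k>j$ from $f_i$. By parity, a deleted link has $k-1>j$. In the unscaled coordinates, it vanishes near $x$ unless $v_{k-1}\in\cL_{k-1}(x)$. So Lemma~\ref{lem:chain} applies with $q=1$ and $\cL=\cL_n$. By \eqref{eq:U}, the instances require $n$ rounds whenever \eqref{eq:n} holds and the algorithm's initial knowledge is independent of the labels. It remains to choose $\beta$, the groups, and $Q$.

\emph{The term in $K$.} Take $Q=Q_0$ and
\[
n=\Big\lfloor\frac{c_1}{24}\min\{\Lambda,(K/m)^{1/3}\Lambda^{2/3}\}\Big\rfloor,\qquad\beta=\frac1{24}\min\Big\{1,\sqrt{\frac K{mn}}\Big\}.
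\]
These satisfy \eqref{eq:n}. Each parity has at most $2mn$ signs. If $K<1$, use one group. Then \eqref{eq:theta} gives $\theta_I\le\sqrt K$. If $K\ge1$, use at most $\lfloor K\rfloor$ groups, each of size at most $1+4mn/K$. Then \eqref{eq:theta} gives $\theta_I\le\sqrt5/4<1$.

Each factor in \eqref{eq:density} contributes at most $\theta_I^2$ to the KL divergence, since KL is bounded by $\chi^2$-divergence. Hence $\KL(P_i\|Q)\le K$ for all $i$, and $\KL(P\|Q)\le K$ by convexity. Assumption~\ref{as:cover} holds with $W=P$. For $K\ge1$ the densities are also at most $2^{\lfloor K\rfloor}\le e^K$.

\emph{The term in $\delta$.} Use groups of size one and $\beta=1/3$, and scale with $\delta$ in place of $L$. This allows $n=\lfloor c_1\delta\Delta/(3\eps^2)\rfloor$. Add a sample $\bot$ with zero loss, and let $Q$ be the point mass at $\bot$. Assumption~\ref{as:cover} holds with $W=Q$. The larger of the two lower bounds is at least half their sum, which proves (a).

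\emph{Part (c).} Use groups of size one, $\beta=1/3$ and $n=\lfloor c_1\Lambda/3\rfloor$. Let $P^-$ be the image of $P$ under negation of all $\alpha_{k,u}$ and $\zeta_{k,u}$, and let $Q=(P+P^-)/2$. Then $dP/dQ\le2$. The function $f_0$ consists of the quadratic term alone, so it is independent of the labels. \hfill$\IEEEQED$

\subsection{Proof of Theorem~\ref{thm:lb}(b)}\label{app:lbcvx}

\emph{The losses.} Let $\cU=[U]$ with $U=\lceil100NM\Gamma^3\rceil$, and let $2\le n\le\sqrt\Gamma$. The coordinates of $x$ are $x_{k,u}$, for $k\in[n]$ and $u\in\cU$. We work with $D=\sqrt n$ and rescale at the end. Let $\mathcal B$ be the ball of radius $\sqrt n$ about the origin. For labels $u,u'$, link $k$ is the half-space
\[
x_{k-1,u}-x_{k,u'}\le\frac1{2n},\qquad\text{with the convention }x_{0,u}=1 .
\]
A sample $z$ consists of a possibly empty set $S\subset[n]$ of indices of one parity, together with two labels for each $k\in S$. Let $C_z$ be the intersection of $\mathcal B$ with these links. It is nonempty: set $x_{1,u'}=1$ if $1\in S$, and all other coordinates to zero. The loss $\ell(x,z)=\frac L2\dist(x,C_z)^2$ is convex. Its gradient is $L$ times the difference between $x$ and its projection onto $C_z$, and is $L$-Lipschitz.

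\emph{The distributions.} Put $\kappa=K/(2\log U)$, $g=\max\{1,\lfloor\kappa\rfloor\}$ and $\alpha=\min\{1,\kappa\}$, so that $\kappa/2\le\alpha g\le\kappa$. Partition the indices of each parity into at most $\lceil n/g\rceil$ groups of size at most $g$. A client's sample has $S=\varnothing$ with probability $1-\alpha$. Otherwise $S$ is a uniformly random group of the client's parity, and link $k$ carries the labels $(v_{k-1},v_k)$.

Under $Q$, the set $S$ has the same law as under $P$, but all labels are independent and uniform. Thus $Q$ does not depend on $v_1,\dots,v_n$, and $\KL(P\|Q)\le2\alpha g\log U\le K$. Under $P$, each index belongs to $S$ with probability at least
\[
\frac{\alpha}{3\lceil n/g\rceil}\ge p_0:=\frac1{24}\min\Big\{1,\frac{K}{n\log U}\Big\}.
\]
The point with $x_{k,v_k}=1$ for all $k$ and zeros elsewhere has norm $\sqrt n$ and loss zero. It is therefore a minimizer.

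\emph{Condition (i) of Lemma~\ref{lem:chain}.} Obtain $f_i^{(j)}$ by deleting the links $k>j$ from every sample. Fix $x$, and project it onto the resulting set for each of the client's at most $n$ groups. Each projection lies in $\mathcal B$, so it has at most $16n^3$ coordinates of magnitude above $1/(4n)$. Let $\cL_k(x)$ contain the labels $u$ for which $(k,u)$ is such a coordinate of some projection. Then $|\cL_k(x)|\le q=16n^4$.

A deleted link has $k-1>j$. If no $v_k$ with $k>j$ is listed, each projection therefore satisfies all deleted links. It is then also the projection onto $C_z$, so values and gradients agree.

\emph{Condition (ii).} Let $\bar x$ be the projection of $x$ onto $\mathcal B$, and let $\cL(x)=\{u:\bar x_{n,u}>1/4\}$. This set has at most $16n$ elements. Suppose that $v_n\notin\cL(x)$. Let $\omega_k\ge0$ be the amount by which $\bar x$ violates link $k$ with labels $(v_{k-1},v_k)$. Telescoping gives $\sum_k\omega_k\ge1-\frac14-\frac12=\frac14$, so $\sum_k\omega_k^2\ge1/(16n)$.

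Since $C_z\subset\mathcal B$ and links of one parity involve disjoint coordinates, every client sample satisfies
\[
\dist(x,C_z)^2\ge\dist(\bar x,C_z)^2\ge\frac12\sum_{k\in S}\omega_k^2 .
\]
Hence $F(x)\ge Lp_0/(64n)$. After all sets are dilated by $D/\sqrt n$, this becomes $F(x)\ge LD^2p_0/(64n^2)$. The right side exceeds $\eps$ for
\[
n=\big\lfloor c\min\{\sqrt\Gamma,\ (K\Gamma/\log U)^{1/3}\}\big\rfloor
\]
with $c$ small enough. If this $n$ is below $2$, the claim is trivial. Otherwise, by Lemma~\ref{lem:chain}, fewer than $n$ rounds give success probability at most $32NMn^5/U<1/2$.

For the term in $\delta$, take $g=n$ and $\alpha=1$, so that each index appears with probability at least $1/3$. Replace $L$ by $\delta$, and let $Q$ be the point mass at a sample with zero loss. The same argument allows $n=\lfloor c\sqrt{\delta D^2/\eps}\rfloor$. The larger of the two bounds gives (b). \hfill$\IEEEQED$

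\subsection{Proof of Theorem~\ref{thm:size}}\label{app:size}

\emph{Part (a).} Assumption~\ref{as:cover} holds with $W=P$, $\delta=0$ and $p\le B$. Fix an integer $J$ with $1\le J\le(\Lambda/K)^{1/3}$, and let $b=\lceil CJ\log\Lambda\rceil$. We modify Algorithm~\ref{alg:nc} using capped weights, as in smooth boosting \cite{bhk}, and the recursive estimator of \cite{sarah,spider}.
\begin{itemize}
\item After every update, replace $w$ by $\min\{B,w\}$. The server can evaluate $w$ on a new sample from its stored iterates.
\item Before each proposal, take a batch of $\lceil8BJb\rceil$ unused samples and keep each with probability $w(z)/B$. If fewer than $Jb$ are kept, set $w\leftarrow\min\{B,2w\}$ and take another batch. This uses no communication.
\item Start with $u=g_x$. After a step from $y$ to $y'$, add to $u$ the average of $\nabla\ell(y',z)-\nabla\ell(y,z)$ over the next $b$ kept samples.
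\end{itemize}

Condition on the history before a batch. If $\E_Qw>1/2$, the expected number of kept samples is at least $4Jb$. By the Chernoff bound, the batch then falls short with probability at most $e^{-Jb}$. Given their number, the kept samples are IID from $Q_w$. So the error in $u$ is a martingale with at most $Jb$ increments, each of norm at most $\eps/b$. By (F3), it ever exceeds $\nu\eps$ with probability at most $2\exp(-\nu^2b/(2J))$, where $\nu=1/100$. For $C$ large, with probability at least $0.9$ neither of these two bad events occurs in the first $\lceil156\Lambda/J\rceil$ batches.

As long as neither occurs, each doubling lowers $\Phi$ by at least $1/6$, by Lemma~\ref{lem:pot}(b). The proof of Theorem~\ref{thm:nc} also applies, since Lemma~\ref{lem:pot}(a) allows the cap. There are thus at most $150\Lambda/J$ rounds and at most $6K\le6\Lambda/J$ doublings, so the algorithm ends within those batches. It uses at most $C'B\Lambda J\log\Lambda$ samples, for an absolute constant $C'$.

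Now choose
\[
J=\Big\lfloor\min\Big\{\Big(\frac\Lambda K\Big)^{1/3},\ \frac{n_0}{C'B\Lambda\log\Lambda}\Big\}\Big\rfloor .
\]
If $J\ge1$, the bound $150\Lambda/J$ gives the claim. If $J=0$, the claimed bound is of order $\Lambda$, and gradient descent attains it.

\emph{Part (b).} The term in $K$ follows from Theorem~\ref{thm:lb}(a), because a server that knows $Q$ can sample from it. For the other term, use the construction of Appendix~\ref{app:lbnc} with groups of size one and
\[
\beta^2=\frac{\min\{1,B/n_0\}}{9(m+1)},\qquad n=\lfloor c_1\beta\Lambda\rfloor .
\]
A sample from $Q$ is drawn from $P$ with probability $1/B$, and is the zero-loss sample $\bot$ otherwise. Then $dP/dQ\le B$. We also tell the server which parity class each sample came from, which can only help it.

The server's samples now depend on the labels, so we revisit the ideal run of Lemma~\ref{lem:chain}. Consider one of its events, which states that $v_k$ lies in a certain list. Define a reference law for the server's samples by making the signs of links $k$ and $k+1$ fair. This law does not depend on $v_k$. Under it, the list is independent of $v_k$, so the event has probability at most $1/|\cU|$.

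Given the labels and its class, a sample from $P$ differs from the reference law in at most $m+1$ independent signs, each with mean at most $3\beta$. The likelihood ratio of one server sample therefore has second moment at most
\[
1+\frac{(1+9\beta^2)^{m+1}-1}{B}\le1+\frac{2\min\{1,B/n_0\}}{B}\le1+\frac2{n_0}
\]
under the reference law. For all $n_0$ samples, the second moment is at most $e^2$. By the Cauchy--Schwarz inequality, the event has true probability at most $e/\sqrt{|\cU|}$.

By \eqref{eq:U}, the union of the at most $2NMn$ events has probability at most $e/10<1/2$. So the task requires $n$ rounds, where $n=\lfloor c_1\Lambda\min\{1,\sqrt{B/n_0}\}/(3\sqrt{m+1})\rfloor$. The larger of the two bounds gives (b). \hfill$\IEEEQED$

\end{document}
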